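\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\Sg}{\boldsymbol{\Sigma}^1_2}

\title{On the Nonexistence of Criteria for Distinguishability of Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hypotheses on the distribution of an independent sample and on the mean measure of a Poisson process when there is no dominating measure. We prove that distinguishability, that is, the existence of uniformly consistent Borel tests, is a $\Sg$-complete property. This holds already for compact convex hypotheses on $[0,1]$ and one fixed $\sigma$-compact convex alternative. Hence indistinguishability cannot be characterized by least favourable priors, or by any other obstruction that is described by countably many numbers and verified by a Borel, analytic or coanalytic condition. The same is proved for consistent tests, discernibility and sequential tests of power one, with $\sigma$-compact hypotheses and one fixed $G_\delta$ alternative. In both problems these are the simplest topological classes that the known criteria leave open.
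\end{abstract}

\section{Introduction}\label{s1}

Two sets of distributions are called distinguishable when both error probabilities can be made uniformly small by taking enough observations. Since the 1950s one has looked for a necessary and sufficient condition that is simpler than this definition. Such a condition should say what is present whenever good tests are absent.

Under domination or compactness the answer is known. For dominated hypotheses Kraft and Le Cam \cite{kr} showed that tests fail only if there are priors whose mixtures are close in variation. Hoeffding and Wolfowitz \cite{ho} gave conditions in terms of distances. Ermakov \cite{er13,er14} proved that two sets which are relatively compact in the topology of setwise convergence (the $\tau$-topology) are distinguishable exactly when their closures are disjoint. He gave a parallel sufficient condition in the weak topology and carried both results over to Poisson processes. Dembo and Peres \cite{dp} proved that sets lying in disjoint $F_\sigma$ sets are discernible, and proved the converse for densities in $L_p$, $p>1$.

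The criteria that need no assumptions are of another kind. Le Cam and Schwartz \cite{ls} use the uniform structure generated by all bounded measurable functions of samples of all sizes. Larsson, Ramdas and Ruf \cite{lrr} characterize the existence of a nontrivial test by closing the convex hulls in the space of finitely additive measures, and show by examples that the usual countably additive closures do not suffice. Sequential tests of power one are treated by Ramdas \cite{ra}. More concrete criteria have been obtained recently by restricting either the tests \cite{bo} or the model \cite{kk}. These works leave open whether some other concrete criterion covers the general case.

We prove that none does. Distinguishability is exactly as complicated as its definition: it is a complete $\Sg$ property. This excludes at once every criterion of the form ``there is no good test if and only if there is an object $z$ with property $R$'', where $z$ is coded by countably many numbers and $R$ is Borel, analytic or coanalytic. Two weakly compact sets are distinguishable if and only if they are disjoint, and the maximal complexity is reached as soon as one of them is allowed to be $\sigma$-compact. Two $F_\sigma$ sets are discernible if and only if they are disjoint, and the maximal complexity is reached as soon as one of them is allowed to be $G_\delta$.

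The proof builds hypotheses for which every Borel test that is better than guessing, for any sample size, yields a Borel choice of infinite branches in a prescribed family of trees. Several ideas come from earlier work. Blackwell \cite{bl} used Baire category to show that no Borel function identifies the limit in probability of a $0$--$1$ sequence. This is the closest predecessor of our lower bound, and we use category in the same way. The $\Sg$-completeness of Borel uniformization is taken from Adams and Kechris \cite{ak}. Todor\v{c}evi\'c and Vidny\'anszky \cite{tv} used $\Sg$-completeness to exclude characterizations of Borel graphs with finite Borel chromatic number. The new ingredients are Lemmas \ref{l1} and \ref{l3}. They resemble Pt\'ak's lemma on convex means \cite{pt}, but they concern $n$ independent copies of one random element. That problem is not linear in the distribution, and we solve it by a nested randomization.

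We use the following setup. Let $\Lambda$ be the compact metrizable space of Borel probability measures on $[0,1]$ with the weak topology. We observe an independent sample of size $n$ from $P\in\Lambda$ and test $H_0:P\in\Theta_0$ against $H_1:P\in\Theta_1$. A test is a Borel function $K_n:[0,1]^n\to[0,1]$. Its error probabilities are
$$
\alpha(K_n)=\sup_{P\in\Theta_0}E_PK_n,\qquad \beta(K_n)=\sup_{Q\in\Theta_1}E_Q(1-K_n).
$$
The sets are \emph{distinguishable} if $\alpha(K_n)+\beta(K_n)\to0$ for some sequence of tests. They are \emph{indistinguishable} if $\alpha(K_n)+\beta(K_n)\ge1$ for all $n$ and all $K_n$. One of the two always holds, since a test with $\alpha+\beta<1$ can be repeated on disjoint groups of observations. A sequence of tests is \emph{consistent} if its error probability tends to zero at each point of $\Theta_0\cup\Theta_1$. The sets are \emph{discernible} if some sequence of $\{0,1\}$-valued tests almost surely makes finitely many errors under each measure in $\Theta_0\cup\Theta_1$.

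Section \ref{s2} states the results. Distinguishability is treated in subsection \ref{s21}, consistency and discernibility in subsection \ref{s22}, and Poisson processes in subsection \ref{s23}. Sections \ref{s3} and \ref{s4} contain the proofs.

Write $\N=\{1,2,\dots\}$ and $\Ca=\{0,1\}^\N$. Let $\delta_w$ be the unit mass at $w$, and put $\mathrm{var}(P,Q)=\sup_B|P(B)-Q(B)|$. In Polish spaces, analytic sets are the projections of Borel sets, coanalytic sets are their complements, and $\Sg$ sets are the projections of coanalytic sets. A $\Sg$ set is \emph{complete} if every $\Sg$ subset of $\Ca$ is its preimage under a Borel map. The complement of a complete set is not $\Sg$. Standard facts of descriptive set theory are quoted from Kechris \cite{ke}.

\section{Main Results}\label{s2}

\subsection{Distinguishability of hypotheses on an independent sample}\label{s21}

\begin{thm}\label{t1}
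Let $0<a<1/2$. There is a convex $\sigma$-compact set $\Theta_1\subset\Lambda$ with the following property. For every $\Sg$ set $S\subset\Ca$ there is a closed subset of $\Ca\times\Lambda$, with nonempty convex sections $\Theta_0(v)$, $v\in\Ca$, such that the following hold.

{\sl i.} If $v\in S$, there is a test $K_1$ of $\Theta_0(v)$ against $\Theta_1$, based on one observation, with $\alpha(K_1)\le a$ and $\beta(K_1)\le a$.

{\sl ii.} If $v\notin S$, then $\Theta_0(v)$ and $\Theta_1$ are indistinguishable.

{\sl iii.} For every $v$, the $\tau$-closures of $\Theta_0(v)$ and $\Theta_1$ are disjoint, and
$$
\mathrm{var}\Big(\int P\,d\pi_0(P),\int Q\,d\pi_1(Q)\Big)\ge1-2a
$$
for all Borel priors $\pi_0$ on $\Theta_0(v)$ and $\pi_1$ on $\Theta_1$.
\end{thm}

Part {\sl iii} shows that the obstructions of \cite{kr} and \cite{er13} are absent from all these problems. Parts {\sl i} and {\sl ii} show that no other obstruction of a similar nature can replace them. Let $\mathcal K$ be the Polish space of nonempty compact convex subsets of $\Lambda$ with the Hausdorff metric.

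\begin{corollary}\label{c1}
Let $\Theta_1$ be as in Theorem \ref{t1}. The set of $\Theta_0\in\mathcal K$ that are distinguishable from $\Theta_1$ is $\Sg$-complete. In particular it is neither analytic nor coanalytic. Moreover, there are no Polish space $Z$ and Borel, analytic or coanalytic set $R\subset\mathcal K\times Z$ such that, for all $\Theta_0\in\mathcal K$,
\begin{equation}\label{crit}
\Theta_0\text{ and }\Theta_1\text{ are indistinguishable}\iff(\Theta_0,z)\in R\text{ for some }z\in Z .
\end{equation}
\end{corollary}

In (\ref{crit}) the object $z$ may be a common point of the weak closures, a pair of sequences with a common setwise limit, or a sequence of pairs of priors for each sample size. For dominated hypotheses, such as hypotheses on a density, Kraft's theorem is a valid criterion of this form. By {\sl i} and {\sl ii}, there is also no criterion of this form for the absence of a nontrivial test based on one observation. Thus the finitely additive measures of \cite{lrr} cannot be replaced by objects of this kind.

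\medskip
We now describe the hypotheses. A \emph{tree} is a set of finite sequences of positive integers that contains the empty sequence $\varnothing$ and is closed under initial segments. A \emph{branch} of a tree $T$ is an infinite sequence $z$ whose initial segments $z|k$ all lie in $T$. Trees form a compact metrizable space under pointwise convergence of indicator functions. Let $I$ be the set of all nonempty finite sequences, which we call nodes. The nodes $s$ of length $|s|=\ell$ form \emph{level} $\ell$. A \emph{$T$-chain} is a finite set $C\subset I$ that either has at most one element or consists of initial segments of a single element of $T$.

Put $X=\{0,1\}^I$. For $x\in X$ and $A\subset I$ write $x(A)=\max_{s\in A}x_s$, with $x(\emptyset)=0$. An observation is a pair $(w,x)\in\Ca\times X$. This space is homeomorphic to the Cantor set in $[0,1]$, so we regard measures on it as elements of $\Lambda$. One may think of $w$ as a covariate and of $x_s$ as an alarm at the node $s$, with arbitrary dependence between the alarms.

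Let $w\mapsto T_w$ be a continuous map from $\Ca$ to trees. The hypothesis $\Theta_0$ consists of all $P$ such that, for each finite $C\subset I$,
\begin{equation}\label{h0}
P(x(C)=1\mid w)\le a\quad\text{almost surely on }\{w: C\text{ is a }T_w\text{-chain}\}.
\end{equation}
Call level $\ell$ \emph{loud} for a distribution $Q$ on $X$ if $Q(x_s=1)\ge1-a$ for all $s$ of length $\ell$. The alternative does not depend on the trees:
\begin{equation}\label{h1}
\Theta_1=\text{the convex hull of }\{\delta_w\otimes Q:\ w\in\Ca,\ \text{some level is loud for }Q\}.
\end{equation}
A \emph{Borel selector} for $(T_w)$ is a Borel map $z:\Ca\to\N^\N$ such that $z(w)$ is a branch of $T_w$ for every $w$. Theorem \ref{t1} is deduced from the next statement.

\begin{thm}\label{t2}
Let $\Theta_0$ and $\Theta_1$ be given by (\ref{h0}) and (\ref{h1}).

{\sl i.} If $(T_w)$ has a Borel selector, there is a test $K_1$ with $\alpha(K_1)\le a$ and $\beta(K_1)\le a$.

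{\sl ii.} If $(T_w)$ has no Borel selector, then $\Theta_0$ and $\Theta_1$ are indistinguishable.
\end{thm}

{\sl Example} 2.1. Let $T_w=T$ for all $w$. Then the hypotheses are distinguishable if and only if $T$ has a branch. Finite paths of arbitrarily large length are enough to solve every Bayes problem, as the proof of {\sl iii} in Theorem \ref{t1} shows. They give no uniform test for any sample size.

\medskip
{\sl Remark} 2.1. The results concern Borel tests, and this restriction is essential. Under the continuum hypothesis Mokobodzki's medial limit \cite{me} exists. Applied to the functions $h_\ell$ in (\ref{hl}) below, it gives a universally measurable test with errors at most $a$ for every $v$ in Theorem \ref{t1}.

\subsection{Consistent tests and discernibility}\label{s22}

Disjoint $F_\sigma$ subsets of $\Lambda$ are discernible \cite{dp}. So are disjoint $G_\delta$ subsets, because they lie in disjoint $F_\sigma$ sets \cite[22.16]{ke}. The first remaining case is an $F_\sigma$ set against a $G_\delta$ set.

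\begin{thm}\label{t3}
Let $0<a<1/2$. There is a $G_\delta$ set $\Psi_1\subset\Lambda$ with the following property. For every $\Sg$ set $S\subset\Ca$ there is a $\sigma$-compact subset of $\Ca\times\Lambda$, with sections $\Psi_0(v)$ disjoint from $\Psi_1$, such that the following hold.

{\sl i.} If $v\in S$, there is a test $K_1$ of $\Psi_0(v)$ against $\Psi_1$ with $\alpha(K_1)\le a$ and $\beta(K_1)\le a$.

{\sl ii.} If $v\notin S$, then for every sequence of tests $K_n$ there is $Q\in\Psi_1$ with
\begin{equation}\label{noc}
\liminf_{n\to\infty}E_QK_n\le\sup_{P\in\Psi_0(v)}\liminf_{n\to\infty}E_PK_n .
\end{equation}
The same holds with $a=0$ if ``$G_\delta$'' and ``$\sigma$-compact'' are replaced by ``Borel''.
\end{thm}

For $a=0$ the two cases are opposite extremes. Either one observation decides without error, or there is no consistent sequence of tests. Every notion of testability between these extremes is covered.

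\begin{corollary}\label{c2}
Take a $\Sg$-complete set $S$ in Theorem \ref{t3}. For each of the following properties, the set of $v$ for which the pair $\Psi_0(v),\Psi_1$ has the property is $\Sg$-complete: distinguishability; discernibility; existence of consistent tests; existence of a sequential test with a given level in $(0,1)$ and power one. Hence the failure of none of these properties admits a criterion of the form (\ref{crit}).
\end{corollary}

\subsection{Hypotheses on the mean measure of a Poisson process}\label{s23}

Now we observe $n$ independent Poisson processes on $[0,1]$ with a common mean measure $\mu$. Tests are Borel functions of the $n$ point configurations. We read the sets above as sets of mean measures.

\begin{thm}\label{t4}
Let the sets be those constructed for Theorems \ref{t1} and \ref{t3}.

{\sl i.} If $v\in S$, both pairs $\Theta_0(v),\Theta_1$ and $\Psi_0(v),\Psi_1$ are distinguishable in the Poisson model.

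{\sl ii.} If $v\notin S$, the first pair is indistinguishable in the Poisson model, and (\ref{noc}) holds for the second pair.
\end{thm}

\section{Proofs of Theorems of subsection \ref{s21}}\label{s3}

We begin with four lemmas. A \emph{cylinder} in $X^n$ is a set obtained by fixing finitely many coordinates. Addition modulo $2$ is denoted by $\oplus$, and $\Pr$ refers to auxiliary random variables.

Fix a tree $T$, an integer $n$ and a dense open set $D\subset X^n$. A \emph{block} is a pair $(F,\xi)$, where $F\subset I$ is finite and $\xi$ is a random element of $\{0,1\}^F$. We write $\xi(A)$ for $\xi(A\cap F)$. Vectors $y_1,\dots,y_n\in\{0,1\}^F$ \emph{force} $D$ if
$$
\{(x_1,\dots,x_n)\in X^n:\ x_i|_F=y_i,\ 1\le i\le n\}\subset D .
$$
A block is \emph{$\epsilon$-forcing} if $n$ independent copies of $\xi$ force $D$ with probability greater than $1-\epsilon$. Its \emph{cost} on a set $A\subset I$ is
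$$
\max\{\Pr(\xi(C\cap A)=1):\ C\text{ is a }T\text{-chain}\}.
$$
This is a maximum of finitely many numbers. Call $A$ \emph{cheap} for $(T,D)$ if, for every finite $B\subset I$ and every $\epsilon>0$, there is an $\epsilon$-forcing block with $F\cap B=\emptyset$ whose cost on $A$ is less than $\epsilon$. Note that $F$ need not lie in $A$, and that the coordinates outside $A$ cost nothing.

\begin{lemma}\label{l1}
{\sl i.} The empty set is cheap.

{\sl ii.} The union of a cheap set and a finite set is cheap.

{\sl iii.} Suppose that no $T$-chain meets two of the sets $A_1,A_2,\dots$, and that $A_1\cup\dots\cup A_m$ is cheap for each $m$. Then $A=\bigcup_iA_i$ is cheap.
\end{lemma}

\begin{proof}
{\sl i.} Let $B$ be finite. Consider the points of $X^n$ that stay in $D$ under all changes of the coordinates indexed by $B$. They form a finite intersection of translates of $D$, which is nonempty and open. Hence there are a finite set $F_1$ disjoint from $B$ and vectors $y_1,\dots,y_n\in\{0,1\}^{F_1}$ that force $D$. Put $\xi^1=y_J$ with $J$ uniform on $\{1,\dots,n\}$. Then $n$ independent copies of $\xi^1$ force $D$ with probability at least $n^{-n}$. Repeat this with $B\cup F_1$ in place of $B$, and so on. Join $M$ such blocks, taken independent. The copies of the joined block fail to force $D$ with probability at most $(1-n^{-n})^M$, which is less than $\epsilon$ for large $M$.

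{\sl ii.} Add the finite set to $B$.

{\sl iii.} The sets $A_i$ are disjoint, because singletons are chains. Let $B$ be finite and $0<\epsilon<1$. Choose $M$ with
\begin{equation}\label{M}
\big(1-\tfrac12(\epsilon/2)^n\big)^M<\epsilon .
\end{equation}
We construct blocks $(F_j,\eta^j)$, $1\le j\le M$, in turn. Given $F_1,\dots,F_{j-1}$, choose $m_j$ so large that
$$
H_j=A_1\cup\dots\cup A_{m_j}\supset A\cap(F_1\cup\dots\cup F_{j-1}).
$$
Since $H_j$ is cheap, there is an $\epsilon/(2M)$-forcing block $(F_j,\eta^j)$ such that $F_j$ is disjoint from $B\cup F_1\cup\dots\cup F_{j-1}$ and the cost on $H_j$ is less than $\epsilon/(2M)$. Let $b_1,\dots,b_M$ be Bernoulli variables with mean $\epsilon/2$, and take all $\eta^j$ and $b_j$ independent. On $F=F_1\cup\dots\cup F_M$ define
$$
\xi_s=\eta^j_s\quad(s\in F_j\cap H_j),\qquad \xi_s=b_j\eta^j_s\quad(s\in F_j\setminus H_j).
$$

Take $n$ independent copies of this construction. Consider the event that all $n$ copies of $b_j$ equal $1$ and the $n$ copies of $\eta^j$ force $D$. It has probability at least $\frac12(\epsilon/2)^n$, and on it the copies of $\xi$ force $D$. These events are independent for different $j$. By (\ref{M}), the block $(F,\xi)$ is $\epsilon$-forcing.

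Let $C$ be a $T$-chain. Then $C\cap A\subset A_i$ for some $i$. If $F$ does not meet $A_i$, then $\xi(C\cap A)=0$. Otherwise let $j_0$ be the first $j$ for which $F_j$ meets $A_i$. For $j>j_0$ we have $A_i\subset H_j$. Thus $A_i$ can meet $F_j\setminus H_j$ only for $j=j_0$, and
$$
\Pr(\xi(C\cap A)=1)\le\Pr(b_{j_0}=1)+\sum_{j=1}^M\Pr(\eta^j(C\cap H_j)=1)<\epsilon .
$$
Hence $A$ is cheap.
\end{proof}

Call a family of open sets $U(w)\subset X^n$, $w\in\Ca$, a \emph{Borel family} if $\{w:V\subset U(w)\}$ is Borel for each cylinder $V$. The next lemma is the standard parametrized form of the Baire property.

\begin{lemma}\label{l2}
Let $f:\Ca\times X^n\to[0,1]$ be Borel. There are Borel families of dense open sets $D_m(w)$, $m\in\N$, such that for each $w$ the restriction of $f(w,\cdot)$ to $\bigcap_mD_m(w)$ is continuous.
\end{lemma}

\begin{proof}
Borel families are preserved by translations and finite intersections. They are preserved by countable unions: by compactness, $V\subset\bigcup_iU_i(w)$ if and only if $V$ splits into finitely many cylinders, each contained in some $U_i(w)$. The exterior $U^*(w)=X^n\setminus\overline{U(w)}$ is also a Borel family, since $V\subset U^*(w)$ if and only if no cylinder $V'\subset V$ lies in $U(w)$.

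Consider the sets $E\subset\Ca\times X^n$ for which there are Borel families $U(w)$ and $D_m(w)$, the latter dense, such that the section $E_w$ agrees with $U(w)$ on $\bigcap_mD_m(w)$ for all $w$. This class contains all products of a Borel set and a cylinder, and it is closed under countable unions. It is closed under complements: replace $U$ by $U^*$ and add $U\cup U^*$ to the list of dense families. Thus it contains all Borel sets. Apply this to $\{f<r\}$ and $\{f>r\}$ for rational $r$.
\end{proof}

\begin{lemma}\label{l3}
Let $w\mapsto T_w$ be continuous, and let $D(w)\subset X^n$ be a Borel family of dense open sets. The set $W$ of those $w$ for which $I$ is not cheap for $(T_w,D(w))$ is Borel. There is a Borel map $z:W\to\N^\N$ such that $z(w)$ is a branch of $T_w$.
\end{lemma}

\begin{proof}
For a finite set $R$ of sequences of equal length, let $T_w[R]$ be the set of elements of $T_w$ that properly extend an element of $R$. The inequalities in the definition of a cheap set are strict. So it suffices to use rational $\epsilon$ and blocks with rational probabilities, and there are countably many of these. For a fixed block, being $\epsilon$-forcing is a Borel condition on $w$. So is having cost less than $\epsilon$ on $I$, or on $T_w[R]$. Hence $W$ and all the sets $\{w:T_w[R]\text{ is cheap}\}$ are Borel.

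Let $w\in W$ and put $R_0=\{\varnothing\}$. Split $I$ into $T_w[R_0]$ and the singletons outside $T_w$. No chain meets two of these pieces. By {\sl ii} and {\sl iii} of Lemma \ref{l1}, the set $T_w[R_0]$ is not cheap.

Suppose that $R_k\subset T_w$ is a finite set of sequences of length $k$ and $T_w[R_k]$ is not cheap. Split $T_w[R_k]$ into the sets $\{r\}\cup T_w[\{r\}]$, where $r$ runs over its elements of length $k+1$. Again no chain meets two pieces. By Lemma \ref{l1} there is a finite set $R_{k+1}$ of such elements $r$ for which $T_w[R_{k+1}]$ is not cheap, and $R_{k+1}\ne\emptyset$. Take the first such set in a fixed enumeration of the finite subsets of $I$. Then each $R_k$ is a Borel function of $w$.

The union of the $R_k$ is a subtree of $T_w$ with finite nonempty levels. By K\"onig's lemma, an element of this subtree lies on one of its branches if and only if it has an extension in $R_k$ for all large $k$. So the leftmost branch $z(w)$ of the subtree exists and is a Borel function of $w$.
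\end{proof}

For $C\subset I$ write $C_{\ge\ell}=\{s\in C:|s|\ge\ell\}$. The next lemma is the source of all our lower bounds.

\begin{lemma}\label{l4}
Let $w\mapsto T_w$ be continuous and have no Borel selector. Let $\delta>0$, and let countably many tests, of arbitrary sample sizes, be given. Then there are $w\in\Ca$, levels $1=\ell_1<\ell_2<\dots$ and a random element $\xi$ of $X$ with the following properties.

{\sl i.} For every $k$ and every $T_w$-chain $C$,
\begin{equation}\label{cost}
\Pr(\xi(C_{\ge\ell_k})=1)\le\delta2^{1-k}.
\end{equation}

{\sl ii.} For $\omega\in\Ca$, let $e(\omega)\in X$ be the indicator of the union of the levels $\ell_k$ with $\omega_k=1$. Let $P_\omega$ be the distribution of $(w,\xi\oplus e(\omega))$. Then $\omega\mapsto E_{P_\omega}K$ is continuous for each of the given tests $K$.
\end{lemma}

\begin{proof}
For each given test $K$, apply Lemma \ref{l2} to the function $K((w,x_1),\dots,(w,x_n))$. List all the resulting Borel families as $D_k(w)\subset X^{n_k}$, $k\in\N$, so that each occurs infinitely often. Let $\mathcal E_\ell\subset X$ be the finite set of indicators of unions of levels not exceeding $\ell$. Put
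$$
D_{k,\ell}(w)=\{(x_1,\dots,x_{n_k}):\ (x_1\oplus e,\dots,x_{n_k}\oplus e)\in D_k(w)\text{ for all }e\in\mathcal E_\ell\}.
$$
These are Borel families of dense open sets. Lemma \ref{l3} gives Borel sets $W_{k,\ell}$, each with a Borel choice of branches. If they covered $\Ca$, there would be a Borel selector. So we can fix $w$ outside all of them. Then $I$ is cheap for $(T_w,D_{k,\ell}(w))$ for all $k$ and $\ell$.

We choose levels $\ell_k$ and blocks $(F_k,\xi^k)$ by induction, starting with $\ell_1=1$. For $k>1$, let $\ell_k$ exceed $\ell_{k-1}$ and the lengths of all nodes in $F_1\cup\dots\cup F_{k-1}$. Having chosen $\ell_k$, take a block $(F_k,\xi^k)$ that is disjoint from the previous ones, is $\delta2^{-k}$-forcing for $D_{k,\ell_k}(w)$, and has cost less than $\delta2^{-k}$ on $I$. If the $k$th node in a fixed enumeration of $I$ has not been used yet, add it to $F_k$ with the value $0$. This preserves the properties of the block and makes the sets $F_k$ a partition of $I$. Take the $\xi^k$ independent and put $\xi=\xi^k$ on $F_k$.

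All nodes of length at least $\ell_k$ lie in $F_k\cup F_{k+1}\cup\cdots$. Summing the costs of these blocks gives (\ref{cost}).

To prove {\sl ii}, let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$ and put $Y_i(\omega)=\xi_i\oplus e(\omega)$. The levels $\ell_{k+1},\ell_{k+2},\dots$ do not meet $F_k$. Hence $e(\omega)$ agrees on $F_k$ with some $e\in\mathcal E_{\ell_k}$, and $Y_i(\omega)\oplus e$ agrees with $\xi_i$ on $F_k$. With probability at least $1-\delta2^{-k}$ we therefore have $(Y_i(\omega)\oplus e)_{i\le n_k}\in D_{k,\ell_k}(w)$, and thus $(Y_i(\omega))_{i\le n_k}\in D_k(w)$. Each family occurs in the list infinitely often. It follows that
\begin{equation}\label{gen}
\Pr\big((Y_i(\omega))_{i\le n_k}\in D_k(w)\text{ for all }k\big)=1\quad\text{for every }\omega\in\Ca .
\end{equation}

Let $\omega^m\to\omega$, and let $K$ be a given test with sample size $n$. Then $Y_i(\omega^m)\to Y_i(\omega)$ in $X$. By (\ref{gen}), almost surely all the points $(Y_i(\omega^m))_{i\le n}$ and their limit lie in a set on which $K((w,\cdot),\dots,(w,\cdot))$ is continuous. Dominated convergence gives $E_{P_{\omega^m}}K\to E_{P_\omega}K$.
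\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
{\sl i.} Let $z$ be a Borel selector, and put $K_1(w,x)=\sup_kx_{z(w)|k}$. This is a Borel function. Let $P\in\Theta_0$. For almost every $w$, the conditional distribution of $x$ satisfies (\ref{h0}) for all $T_w$-chains at once, since there are countably many finite sets $C$. Apply this to the increasing chains $\{z(w)|1,\dots,z(w)|k\}$. We get $E_PK_1\le a$. If level $\ell$ is loud for $Q$, then $E_{\delta_w\otimes Q}K_1\ge Q(x_{z(w)|\ell}=1)\ge1-a$. This bound passes to convex combinations.

{\sl ii.} Let $K_n$ be any test, and apply Lemma \ref{l4} to it with $\delta=a$. Let $P_{\mathbf 0}$ correspond to the zero sequence. By (\ref{cost}) with $k=1$, we have $P_{\mathbf 0}\in\Theta_0$. Let $\omega^k$ have a single $1$, in position $k$. Since singletons are chains, $\Pr(\xi_s=1)\le a$ for all $s$. So level $\ell_k$ is loud for the distribution of $\xi\oplus e(\omega^k)$, and $P_{\omega^k}\in\Theta_1$. As $\omega^k\to\mathbf 0$,
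$$
\alpha(K_n)+\beta(K_n)\ge E_{P_{\mathbf 0}}K_n+1-\lim_{k\to\infty}E_{P_{\omega^k}}K_n=1 .
$$
Thus the sets are indistinguishable.
\end{proof}

The next lemma is a form of the result of Adams and Kechris \cite{ak} mentioned in the introduction. We prove the form that we need.

\begin{lemma}\label{l5}
For every $\Sg$ set $S\subset\Ca$ there is a continuous map $(v,w)\mapsto T_{v,w}$ from $\Ca\times\Ca$ to trees such that $v\in S$ if and only if the family $(T_{v,w})_{w\in\Ca}$ has a Borel selector.
\end{lemma}

\begin{proof}
Call a tree well-founded if it has no branch. By the tree representation of coanalytic sets \cite[32.B]{ke}, there is a continuous map $(v,y)\mapsto U_{v,y}$ from $\Ca\times\Ca$ to trees such that $v\in S$ if and only if $U_{v,y}$ is well-founded for some $y$. Identify $w\in\Ca$ with a subset of $I$, and let $G_w$ be the largest tree contained in $w\cup\{\varnothing\}$.

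Let $\mathcal R$ be the set of tuples $(v,w,y,A,B)$, where $A,B\subset U_{v,y}\times G_w$ and for all $(t,u)\in U_{v,y}\times G_w$
\begin{equation}\label{rec}
\begin{split}
(t,u)\in A&\iff\text{there are }u'\text{ and }t'\text{ with }(t',u')\in B,\\
(t,u)\in B&\iff\text{for every }u'\text{ there is }t'\text{ with }(t',u')\in A .
\end{split}
\end{equation}
Here $t'$ runs over the children of $t$ in $U_{v,y}$, and $u'$ over the children of $u$ in $G_w$. The set $\mathcal R$ is Borel. We claim that $v\in S$ if and only if there is a Borel map $w\mapsto(y(w),A(w),B(w))$ with $(v,w,y(w),A(w),B(w))\in\mathcal R$ for all $w$.

If $v\in S$, fix $y$ such that $U_{v,y}$ is well-founded. Then (\ref{rec}) defines $A(w)$ and $B(w)$ by recursion on the rank of $t$. By induction on this rank, they are Borel functions of $w$.

Suppose that $v\notin S$ and that such a Borel map exists. In a well-founded tree define recursively an element to be \emph{winning} if it has a child that is not winning. Let $G_w$ be well-founded. Induction on the rank of $u$ in (\ref{rec}) gives two facts. First, $(t,u)\in A(w)$ implies that $u$ is winning, and $(t,u)\in B(w)$ implies that it is not. Second, both converses hold if $t$ lies on a branch of $U_{v,y(w)}$; here one takes $t'$ on the same branch. Since $v\notin S$, the root $t=\varnothing$ does lie on a branch. So the Borel set $L=\{w:(\varnothing,\varnothing)\in A(w)\}$ has the following property: if $G_w$ is well-founded, then $w\in L$ if and only if the root of $G_w$ is winning.

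On the other hand, for every Borel set $E\subset\Ca$ there is a continuous map $p\mapsto G(p)$ into well-founded trees such that the root of $G(p)$ is winning exactly when $p\in E$. This is clear for clopen sets. If $G_i$ serves for $E_i$, then attaching the trees $G_i(p)$ to a new root serves for $\bigcup_i(\Ca\setminus E_i)$, and this operation generates all Borel sets. Hence every Borel set is a continuous preimage of $L$. This is impossible, because the Borel hierarchy does not collapse \cite[22.4]{ke}. The claim is proved.

By \cite[13.7 and 15.2]{ke}, there are a closed set $N\subset\N^\N$ and a continuous bijection $g:N\to\mathcal R$ with Borel inverse. Let $\mathcal R'$ be the closed set of triples $(v,w,z)$ such that $z\in N$ and the first two components of $g(z)$ are $v$ and $w$. Put a node $s$ into $T_{v,w}$ if $\mathcal R'$ contains a triple $(v',w',z)$ in which $z$ extends $s$ and $v',w'$ agree with $v,w$ in the first $|s|$ places. Together with $\varnothing$, these nodes form a tree that depends continuously on $(v,w)$. Its branches are exactly the $z$ with $(v,w,z)\in\mathcal R'$. By means of $g$ and $g^{-1}$, its Borel selectors correspond to the Borel maps of the claim.
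\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Define $\Theta_1$ by (\ref{h1}). For each $\ell$, the measures $\delta_w\otimes Q$ for which level $\ell$ is loud form a compact set. The convex hull of a $\sigma$-compact set is $\sigma$-compact, so $\Theta_1$ is $\sigma$-compact.

Take the trees $T_{v,w}$ of Lemma \ref{l5}. Let $C^\ell$ be the set of nonempty initial segments of the sequence $(\ell,\dots,\ell)$ of length $\ell$. Add all the sets $C^\ell$ to each $T_{v,w}$. This creates no new branches. Let $\Theta_0(v)$ be defined by (\ref{h0}) for the family $(T_{v,w})_w$. It contains every measure under which $x=0$ almost surely.

For a finite set $C$, the set of $(v,w)$ for which $C$ is a $T_{v,w}$-chain is clopen. Hence (\ref{h0}) is equivalent to the inequalities
$$
P(w\in V,\ x(C)=1)\le aP(w\in V),
$$
imposed for all cylinders $V\subset\Ca$ and all $C$ that are $T_{v,w}$-chains for every $w\in V$. Each inequality defines a closed convex set of measures. By compactness of $V$, it is imposed for a clopen set of $v$. Thus $\{(v,P):P\in\Theta_0(v)\}$ is closed and has convex sections. Now {\sl i} and {\sl ii} follow from Theorem \ref{t2} and Lemma \ref{l5}.

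For {\sl iii}, put $h_\ell=x(C^\ell)$. The chain $C^\ell$ meets every level up to $\ell$. So for $P\in\Theta_0(v)$ and $Q\in\Theta_1$,
\begin{equation}\label{hl}
E_Ph_\ell\le a\quad\text{for all }\ell,\qquad E_Qh_\ell\ge1-a\quad\text{for all large }\ell .
\end{equation}
Fatou's lemma gives the bound for mixtures. The set $\Theta_0(v)$ is weakly closed, hence $\tau$-closed. Fix $P\in\Theta_0(v)$. By weak compactness in $L_2(P)$ and Mazur's theorem, there are convex combinations $g_m$ of $\{h_\ell:\ell\ge m\}$ that converge $P$-almost surely. Put $h=\limsup_mg_m$. Then $E_Ph\le a$, while $E_Qh\ge\limsup_mE_Qg_m\ge1-a$ for all $Q\in\Theta_1$. The integral of the bounded Borel function $h$ is $\tau$-continuous. Therefore $P$ is not in the $\tau$-closure of $\Theta_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Let $\mathcal D\subset\mathcal K$ be the set in question. The map $v\mapsto\Theta_0(v)$ of Theorem \ref{t1} has a compact graph, so it is upper semicontinuous and hence Borel. The preimage of $\mathcal D$ under this map is $S$.

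We check that $\mathcal D$ is $\Sg$. We have $\Theta_0\in\mathcal D$ if and only if there are $n$ and a Borel set $B\subset[0,1]^n$ such that
\begin{equation}\label{up}
P^n(B)\le1/3\ \text{ for all }P\in\Theta_0,\qquad Q^n([0,1]^n\setminus B)\le1/3\ \text{ for all }Q\in\Theta_1 .
\end{equation}
By \cite[35.5]{ke}, the Borel sets can be indexed by a coanalytic set of codes $c$ in such a way that $B_c$ and its complement are the $c$-sections of two fixed analytic sets. For an analytic set $A$, the relation $\mu(A_c)>r$ is analytic in $(\mu,c,r)$ \cite[29.26]{ke}. So ``$c$ is a code and $B_c$ satisfies (\ref{up})'' is a coanalytic condition on $(\Theta_0,c)$, and $\mathcal D$ is $\Sg$.

Thus $\mathcal D$ is $\Sg$-complete, and its complement is not $\Sg$. If $\mathcal D$ were analytic or coanalytic, or if (\ref{crit}) held, the complement would be $\Sg$.
\end{proof}

\section{Proofs of Theorems of subsections \ref{s22} and \ref{s23}}\label{s4}

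\begin{proof}[Proof of Theorem \ref{t3}]
Take the trees $T_{v,w}$ of Lemma \ref{l5}. For a distribution $P$ on $X$ put
$$
c_\ell(v,w,P)=\sup\{P(x(C_{\ge\ell})=1):\ C\text{ is a }T_{v,w}\text{-chain}\}.
$$
This is a lower semicontinuous function of $(v,w,P)$, and it is nonincreasing in $\ell$. Let $a>0$. Call level $\ell$ \emph{quiet} for $Q$ if $Q(x_s=1)\le a$ for all $s$ of length $\ell$. Define
\begin{align*}
\Psi_0(v)&=\{\delta_w\otimes P:\ c_\ell(v,w,P)\le a\text{ for some }\ell\},\\
\Psi_1&=\{\delta_w\otimes Q:\ \text{every level is loud or quiet, and infinitely many are loud}\}.
\end{align*}
The sets $\Psi_0(v)$ are the sections of a $\sigma$-compact set. The measures $\delta_w\otimes Q$ for which every level is loud or quiet form a closed set. Within it, the condition that a given level is loud is relatively clopen. Hence $\Psi_1$ is $G_\delta$. Under a measure in $\Psi_0(v)$ all high levels are quiet, so $\Psi_0(v)\cap\Psi_1=\emptyset$. For $a=0$ use instead the disjoint Borel sets
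$$
\Psi_0(v)=\{\delta_w\otimes P:\ \lim_\ell c_\ell(v,w,P)=0\},\qquad
\Psi_1=\{\delta_w\otimes Q:\ \limsup_\ell\inf_{|s|=\ell}Q(x_s=1)=1\}.
$$

{\sl i.} Let $v\in S$, let $z$ be a Borel selector, and put $K_1(w,x)=\limsup_kx_{z(w)|k}$. Then
$$
E_{\delta_w\otimes P}K_1\le\inf_\ell c_\ell(v,w,P),\qquad
E_{\delta_w\otimes Q}K_1\ge\limsup_kQ(x_{z(w)|k}=1).
$$
Both error probabilities are therefore at most $a$, also when $a=0$.

{\sl ii.} Let $v\notin S$. Apply Lemma \ref{l4} to the whole sequence $K_n$, with $\delta=a$ if $a>0$ and $\delta=1/4$ if $a=0$. If $\omega$ has finitely many ones, then $\xi\oplus e(\omega)$ agrees with $\xi$ on all high levels, and (\ref{cost}) gives $P_\omega\in\Psi_0(v)$. For every $\omega$, inequality (\ref{cost}) for singletons gives $P_\omega(x_s=1)\ge1-\delta2^{1-k}$ on each level $\ell_k$ with $\omega_k=1$, and $P_\omega(x_s=1)\le\delta$ on all other levels. So $P_\omega\in\Psi_1$ if $\omega$ has infinitely many ones.

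Let $\gamma$ be the right-hand side of (\ref{noc}). By Lemma \ref{l4}, the sets
$$
O_m=\{\omega:\ E_{P_\omega}K_n<\gamma+1/m\text{ for some }n\ge m\}
$$
are open. They are dense, since they contain every $\omega$ with finitely many ones. There are only countably many such $\omega$. By Baire's theorem, $\bigcap_mO_m$ contains some $\omega$ with infinitely many ones. Then $Q=P_\omega$ lies in $\Psi_1$ and satisfies (\ref{noc}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
We show that each of the four sets equals $S$. Let $v\in S$. Apply $K_1$ to each observation and take the majority vote. By Hoeffding's inequality both error probabilities are at most $\exp\{-2n(1/2-a)^2\}$. This gives distinguishability, consistency and, by the Borel--Cantelli lemma, discernibility. Rejecting at the first $n\ge n_0$ at which the vote favours $H_1$ gives a sequential test of power one, whose level tends to $0$ as $n_0\to\infty$.

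Let $v\notin S$. Then (\ref{noc}) excludes consistent tests, and hence also distinguishability and discernibility. For a sequential test, apply (\ref{noc}) to the indicator of rejection by time $n$. It follows that the power at some $Q\in\Psi_1$ does not exceed the level.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $\mu$ be a probability measure. The total number of observed points is Poisson with mean $n$. Given this number, the points are an independent sample from $\mu$, and each is assigned to one of the $n$ processes uniformly at random.

{\sl i.} Apply $K_1$ to all the points and take the majority vote. The distribution of the number of points does not depend on $\mu$, and this number tends to infinity in probability. So both error probabilities tend to zero uniformly.

{\sl ii.} Let $K_n$ be tests in the Poisson model. Averaging over the assignments gives Borel tests $K_{n,m}$ of sample size $m$, which do not depend on $\mu$, such that
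$$
E_\mu K_n=\sum_{m=0}^\infty e^{-n}\frac{n^m}{m!}\int K_{n,m}\,d\mu^m .
$$
Apply Lemma \ref{l4} to the countable family $(K_{n,m})$. The series converges uniformly, so $\omega\mapsto E_{P_\omega}K_n$ is continuous for each $n$. This is the only property of the tests used in the proofs of {\sl ii} in Theorems \ref{t2} and \ref{t3}, and both proofs apply unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ak} S. Adams and A. S. Kechris (2000). Linear algebraic groups and countable Borel equivalence relations. \emph{J. Amer. Math. Soc.} \textbf{13} 909--943.

\bibitem{bl} D. Blackwell (1980). There are no Borel SPLIFs. \emph{Ann. Probab.} \textbf{8} 1189--1190.

\bibitem{bo} P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

\bibitem{dp} A. Dembo and Y. Peres (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} \textbf{22} 106--117.

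\bibitem{er13} M. Ermakov (2013). On distinguishability of hypotheses. arXiv:1308.4295.

\bibitem{er14} M. Ermakov (2014). On consistent hypothesis testing. arXiv:1403.6296.

\bibitem{ho} W. Hoeffding and J. Wolfowitz (1958). Distinguishability of sets of distributions. \emph{Ann. Math. Statist.} \textbf{29} 700--718.

\bibitem{ke} A. S. Kechris (1995). \emph{Classical Descriptive Set Theory}. Springer, New York.

\bibitem{kk} I. Klein and G. K\"ostenberger (2026). Can the $L^1$-$L^\infty$ duality be restored for non-dominated families of probability measures? arXiv:2605.04912.

\bibitem{kr} C. Kraft (1955). Some conditions for consistency and uniform consistency of statistical procedures. \emph{Univ. California Publ. Statist.} \textbf{2} 125--141.

\bibitem{lrr} M. Larsson, A. Ramdas and J. Ruf (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

\bibitem{ls} L. Le Cam and L. Schwartz (1960). A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} \textbf{31} 140--150.

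\bibitem{me} P.-A. Meyer (1973). Limites m\'ediales, d'apr\`es Mokobodzki. \emph{S\'eminaire de Probabilit\'es VII}, Lecture Notes in Math. \textbf{321} 198--204.

\bibitem{pt} V. Pt\'ak (1963). A combinatorial lemma on the existence of convex means and its application to weak compactness. \emph{Proc. Sympos. Pure Math.} \textbf{7} 437--450.

\bibitem{ra} A. Ramdas (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

\bibitem{tv} S. Todor\v{c}evi\'c and Z. Vidny\'anszky (2021). A complexity problem for Borel graphs. \emph{Invent. Math.} \textbf{226} 225--249.

\end{thebibliography}

\end{document}
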